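# The Three Prices of Privacy: A Trichotomy for Estimation, Testing and Language Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Jiang and Gao found three behaviors of differential privacy (DP) in language learning. Privacy is free, or pure DP destroys an exponential rate, or pure DP keeps that rate with a smaller exponent. We prove that these are the only behaviors of any solvable i.i.d. task with countably many target sets, on any sample space. This covers all composite testing problems and all estimation problems in separable metric spaces. Pure DP always reaches every rate $e^{-o(n)}$. Approximate DP with $\log(1/\delta)=o(n)$ reaches the error exponent of any non-private algorithm, at every distribution, with no loss in the constant. For every other sequence $\delta$, an exponential rate survives exactly when the task tolerates linearly many corrupted samples. We determine the attainable exponents for $\delta=0$ and for exponentially small $\delta$. On a countable sample space, one locally private bit per user gives an exponential rate whenever central pure DP does. Two examples show that the countability assumptions cannot be dropped.

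**Keywords:** differential privacy, universal rates, error exponents, robustness, local privacy, language identification, language generation

## 1 Introduction

A learner usually faces one fixed distribution and a growing sample. Universal rates (Bousquet et al., 2021) describe this situation: one algorithm must work at every distribution, but the constants may depend on the distribution. The cost of differential privacy (Dwork et al., 2006) is much less understood in this regime than in the minimax regime.

Li, Han, Jiang and Gao (2026) determined this cost for the language tasks of Høgsgaard and Pabbaraju (2026). Identification keeps every rate $e^{-o(n)}$. Generation with a public witness bound stays exponential under pure DP, with an exponent of order $\min\{1,\varepsilon\}$. Generation without such a bound is the surprising case. On some collections, pure DP reaches every rate $e^{-o(n)}$ and no exponential rate, while approximate DP is exponential exactly when $\log(1/\delta)=o(n)$.

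Their algorithms use a score designed for each task, and they determine exponents only up to constants. This leaves a general question:

> *Which prices can privacy charge for a statistical task, and what decides the price?*

### 1.1 Main results

A task specifies, for each admissible distribution, one or more *target sets* in which the output should fall. We call it *countable* if only countably many target sets occur. The sample space and the family of distributions are unrestricted. Table 1 states the classification.

**Table 1.** The three types of solvable countable task (Theorem 4.2). The entry $e^{-o(n)}$ means that every rate $e^{-r(n)}$ with $r(n)=o(n)$ is attainable and no exponential rate is.

| Type | Non-private | $\log(1/\delta)=o(n)$ | Any other $\delta$, including $0$ | Example |
|---|---|---|---|---|
| I | $e^{-o(n)}$ | $e^{-o(n)}$ | $e^{-o(n)}$ | mean |
| II | exponential | the same exponents | $e^{-o(n)}$ | endpoint of the support |
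| III | exponential | the same exponents | $e^{-\Omega(\min\{1,\varepsilon\}n)}$ | median |

We prove the following.

- **Three margin lemmas (Section 2).** Private algorithms and robust rules convert into each other with no loss in $\varepsilon$. Robustness to any prescribed $o(n)$ corruptions costs nothing in the exponent.
- **Exact prices (Section 3).** Approximate DP with $\log(1/\delta)=o(n)$ preserves every non-private exponent. For pure DP and for exponentially small $\delta$, we characterize the attainable exponents. For dominated models the characterization is explicit.
- **The trichotomy (Section 4).** Every solvable countable task has one of the three types, and type III consists of the robust tasks.
- **Countable universes (Section 5).** Here approximate DP preserves exponents even with uncountably many targets. Local privacy and central pure privacy are exponential on the same tasks. For languages, we identify the types in Gold's model and find the exact exponent of the hard pair of Li et al.
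- **Lower bounds (Section 6).** Without countability, approximate DP can fail on a task that needs one sample. Local privacy can fail on a test that needs two.

**Sources of the ideas.** The question, the use of margins to explain universal rates, and the resampling inequality come from Li et al. Inverse sensitivity, group privacy, sample-and-aggregate, and the evaluation of a function on its large subsamples are known techniques, credited below. We believe the classification, the exact equivalences, and the capped mechanism of Lemma 2.3 to be new.

**Why there is a threshold.** Hiding one record at level $\delta$ requires a margin of about $\log(1/\delta)/\varepsilon$ records. There are only $e^{o(n)}$ ways to delete $o(n)$ records, so an exponentially reliable algorithm survives all of them at once. Lemma 2.4 turns this into a margin against replacements. It spends a slowly growing factor in the number of deletions to reconcile the different targets. A sublinear margin can absorb this factor, and a linear margin cannot.

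### 1.2 Related work

**Private language learning and universal rates.** The closest work is Li et al. (2026). Mehrotra et al. (2026) study continual release, and they remark that Angluin's condition gives almost exponential private identification. Bousquet et al. (2022) construct private universally consistent learners and ask about rates. Smith (2011) shows that privacy preserves the limit law of a broad class of asymptotically normal statistics. Theorem 3.1 is a large-deviation counterpart that needs no regularity.

**Privacy and robustness.** This link goes back to Dwork and Lei (2009). Asi and Duchi (2020), Hopkins et al. (2023) and Asi, Ullman and Zakynthinou (2023) turn robust estimators into private ones. Georgiev and Hopkins (2022) study the converse. The exponential mechanism (McSherry and Talwar, 2007) loses a factor $2$ in $\varepsilon$, which is too much for exact exponents. This factor is known to disappear for translation-invariant or monotone scores. Lemma 2.3 needs neither property.

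**Black-box privatization.** Lemma 4.1 is a form of sample-and-aggregate (Nissim, Raskhodnikova and Smith, 2007). Lemma 2.4 builds on the deletion-based methods of Fang, Dong and Yi (2022) and Linder et al. (2025). For two-valued outputs, Theorem 3.1 can also be derived from such methods and a union bound. We have not seen the consequence for exponents stated.

**Exact constants.** Canonne et al. (2019) determine the sample complexity of private simple tests up to constants. The pure-DP divergence of Section 3 appears in Azize et al. (2025) for Bernoulli bandits. Jacobsen et al. (2026) show that it is the optimal growth rate of private e-values for two simple hypotheses. Theorem 3.5 treats all countable tasks on dominated models, and also $\delta>0$. Its non-private part follows the approach of Hoeffding (1965).

## 2 Setup and three margin lemmas

**Notation.** The sample space $X$ and the output space $Y$ are measurable spaces. Samples $S,S'\in X^n$ are *neighbors* if their Hamming distance $d_H(S,S')$ is $1$. The sample $S_{-I}$ is $S$ with the positions in $I\subseteq[n]$ deleted. We write $a_+=\max\{a,0\}$, $\mathrm{TV}$ for total variation, and $\mathrm{KL}$ for relative entropy. The *exponent* of a sequence $p_n\ge0$ is $\liminf_n-\frac1n\log p_n$.

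**Tasks.** A *task* is a set of *instances* $(D,G)$, where $D$ is a distribution on $X$ and the *target* $G\subseteq Y$ is nonempty and measurable. An algorithm $A$ consists of a Markov kernel from $X^n$ to $Y$ for each $n$. Its error is
$$\mathrm{err}_n(A;D,G)=\Pr_{S\sim D^n}[A(S)\notin G].$$
We use four notions of success. Each must hold at every instance.

- $A$ is *consistent* if its error tends to $0$. The task is then *solvable*.
- $A$ has *rate* $e^{-r(n)}$ if its error is at most $e^{-r(n)}$ for all large $n$.
- $A$ is *exponential* if its error has a positive exponent.
- $A$ *attains the profile* $E$ if this exponent is at least $E(D,G)\in[0,\infty]$.

A task is *countable* if its targets can be listed as $G_1,G_2,\dots$. Testing and model selection are countable, with singleton targets. So is the estimation of any parameter $\theta(D)$ in a separable metric space. Take the $G_j$ from a countable base, and include $(D,G_j)$ whenever $\theta(D)\in G_j$. Consistency then has its usual meaning. All tasks in Sections 2–4 are countable.

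A set $J$ of indices is *compatible* if every finite subfamily of $(G_j)_{j\in J}$ has a common point. For an algorithm $A$, let $\varphi_j(S)$ be the probability, over its coins, that $A(S)\notin G_j$. A union bound shows that
$$\{j:\varphi_j(S)<2^{-j}\}\ \text{ is compatible for every }S. \tag{1}$$

**Privacy.** An algorithm is $(\varepsilon,\delta)$-DP if $\Pr[A(S)\in F]\le e^\varepsilon\Pr[A(S')\in F]+\delta$ for all neighbors and all events $F$. It is $\varepsilon$-DP, or pure, if $\delta=0$. Put $\delta'=\delta/(e^\varepsilon-1)$. Since $\delta+\delta'=e^\varepsilon\delta'$, the function $\varphi(S)=\Pr[A(S)\in F]$ satisfies
$$\varphi(S)+\delta'\le e^{\varepsilon d_H(S,S')}\bigl(\varphi(S')+\delta'\bigr). \tag{2}$$

**Definition 2.1 (Margin system).** A *margin system* at size $n$ is a family of measurable functions $m_j:X^n\to[0,\infty]$ such that:

- **(M1)** $m_j(S)\le m_j(S')+1$ for all neighbors $S,S'$;
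- **(M2)** $\{j:m_j(S)>0\}$ is compatible for every $S$.

Margin systems describe robust rules. Given a deterministic rule, let $m_j(S)$ be the number of entries that must change before its output leaves $G_j$. These functions form a margin system whenever they are measurable. Conversely, given a margin system and an integer $K$, output a point in all $G_j$ with $j\le K$ and $m_j(S)>0$. This rule stays in $G_j$ under fewer than $m_j(S)$ changes.

**Lemma 2.2 (Privacy gives margins).** *For every $(\varepsilon,\delta)$-DP algorithm there is a margin system with $e^{-\varepsilon m_j(S)}\le2^j(\varphi_j(S)+\delta')$ for all $j$ and $S$.*

*Proof.* Define $m_j$ by $e^{-\varepsilon m_j}=\min\{1,2^j(\varphi_j+\delta')\}$. Then (2) gives (M1), and (1) gives (M2). ∎

The converse holds with the same $\varepsilon$.

**Lemma 2.3 (Margins give privacy).** *Fix a margin system, an integer $K\ge1$, and $\tau\in[0,\infty]$. Let $\Lambda=32e^{3\varepsilon}8^K$. There is an $(\varepsilon,\Lambda e^{-\varepsilon\tau})$-DP algorithm with*
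$$\varphi_j(S)\le\Lambda\,e^{-\varepsilon m_j(S)}\,\mathbf 1\{m_j(S)\le\tau\}\qquad\text{for all }S\text{ and all }j\le K.$$

*Proof.* The candidates are the compatible sets $J\subseteq[K]$, with scores $d(S,J)=\max_{j\in[K]\setminus J}m_j(S)$. An empty maximum is $0$. By (M1), a score that is infinite at one sample is infinite at all samples, and we discard such candidates. There remain $N\le2^K$ candidates, whose scores change by at most $1$ between neighbors. The candidate $J(S)=\{j\le K:m_j(S)>0\}$ has score $0$.

*The capped mechanism.* Let $C=16e^{2\varepsilon}N^2$, and define
$$w_S(z,J)=\min\bigl\{z\,e^{-\varepsilon d(S,J)/3},\ C\,e^{-\varepsilon d(S,J)}\bigr\},\qquad W_S(z)=\sum_Jw_S(z,J).$$
On $[0,1]$, the candidate $J(S)$ contributes exactly $z$. So $W_S$ is continuous and strictly increasing there, and a unique $z(S)\in(0,1]$ has $W_S(z(S))=1$. Draw $J$ with probability $\pi_S(J)=w_S(z(S),J)$.

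*Privacy.* Call $J$ *capped* at $S$ if the second term of the minimum is the smaller one at $z=z(S)$. A capped candidate satisfies
$$\pi_S(J)^3\le e^{-\varepsilon d(S,J)}=\pi_S(J)/C,$$
so $\pi_S(J)\le C^{-1/2}$. Put $x=e^{\varepsilon/3}$. The total capped mass is therefore some $\kappa\le1/(4x^3)$.

Let $S'$ be a neighbor of $S$, and let $z'=z(S)/x^2$. If $J$ is not capped at $S$, the first term gives $w_{S'}(z',J)\le\pi_S(J)/x$. If $J$ is capped, the second term gives $w_{S'}(z',J)\le x^3\pi_S(J)$. Since $x^4-1\le4x^3(x-1)$,
$$W_{S'}(z')\le\frac{1+\kappa(x^4-1)}x\le1.$$
Hence $z(S')\ge z(S)/x^2$. Both terms of the minimum thus shrink by at most the factor $x^3=e^\varepsilon$ from $S$ to $S'$. The draw is $\varepsilon$-DP.

*Truncation and error.* If the drawn set has $d(S,J)>\tau$, replace it by $J(S)$. This happens with probability at most $\beta=NCe^{-\varepsilon\tau}$. So the result is $(\varepsilon,(1+e^\varepsilon)\beta)$-DP, and $(1+e^\varepsilon)NC\le\Lambda$. Output a fixed point of $\bigcap_{j\in J}G_j$.

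The error bound is trivial if $m_j(S)=0$. Otherwise $j\in J(S)$, so an error requires a draw $J\not\ni j$ that is kept. Such a draw has $m_j(S)\le d(S,J)\le\tau$. The total probability of these draws is at most $NCe^{-\varepsilon m_j(S)}$. ∎

The third lemma produces margins from an arbitrary algorithm.

**Lemma 2.4 (Sublinear margins are free).** *Let $A$ be any algorithm, and let $K,t\ge1$ be integers with $Kt<n$. There is a margin system at size $n$ such that, for every $D$ and every $j\le K$,*
$$\Pr_{S\sim D^n}[m_j(S)<t]\le2^j\sum_{i=0}^{Kt}\binom ni\,\mathrm{err}_{n-i}(A;D,G_j).$$

*Proof.* Say that $I\subseteq[n]$ *certifies* $j$ at $S$ if $\varphi_j(S_{-I'})<2^{-j}$ for every $I'\supseteq I$ with $|I'|\le Kt$. The set $[n]$ does so vacuously. For $j\le K$, let $m_j(S)$ be the maximum of $(t-|I|)_+$ over all certifying sets. For $j>K$, let $m_j=0$.

If $I$ certifies $j$ at $S$, and $S'$ differs from $S$ in position $i$, then $I\cup\{i\}$ certifies $j$ at $S'$. This proves (M1).

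For each $j$ with $m_j(S)>0$, choose a certifying set of size less than $t$. The union $I'$ of these sets has size at most $Kt$, so $\varphi_j(S_{-I'})<2^{-j}$ for all these $j$. Now (1) gives (M2).

Finally, if $m_j(S)<t$, the empty set does not certify $j$. Then $\varphi_j(S_{-I'})\ge2^{-j}$ for some $I'$ with $|I'|\le Kt$. Markov's inequality and a union bound finish the proof. ∎

## 3 The exact price of privacy

**Approximate DP.** The first theorem has no assumption on the algorithm or on the distributions.

**Theorem 3.1 (Approximate DP preserves every exponent).** *Let $\varepsilon_n\in(0,1]$ and $\delta_n\in(0,\frac12]$ satisfy $\log(1/\delta_n)=o(n\varepsilon_n)$. Every profile that some algorithm attains on a countable task is also attained by an $(\varepsilon_n,\delta_n)$-DP algorithm.*

*Proof.* Let $A$ attain the profile. Put $w=n\varepsilon_n/\log(1/\delta_n)$, which tends to infinity. Choose
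$$K=\lceil w^{1/3}\rceil,\qquad\tau=\log(\Lambda/\delta_n)/\varepsilon_n,\qquad t=\lfloor\tau\rfloor+1.$$
Since $\log\Lambda=O(K)$, we have $Kt=O(K^2n/w)=o(n)$. For the finitely many $n$ with $Kt\ge n$, output a constant. For the others, apply Lemma 2.3 to the margins of Lemma 2.4.

The resulting algorithm is $(\varepsilon_n,\delta_n)$-DP. For $j\le K$, it cannot miss $G_j$ when $m_j(S)\ge t>\tau$. Its error is therefore at most
$$2^je^{o(n)}\max_{i\le Kt}\mathrm{err}_{n-i}(A;D,G_j).$$
The exponent of this bound is at least that of $A$. ∎

Larger privacy parameters only weaken the constraint. So the theorem covers every fixed $\varepsilon>0$ with $\log(1/\delta_n)=o(n)$.

**Corollary 3.2 (Estimation).** *Let $\hat\theta_n$ be any estimator with values in a separable metric space $(Y,d)$. Under the conditions of Theorem 3.1, there is a private estimator $\tilde\theta_n$ with the following property. For every $D$, every $\theta\in Y$, and all $r>r'>0$, the exponent of $\Pr[d(\tilde\theta_n,\theta)>r]$ is at least that of $\Pr[d(\hat\theta_n,\theta)>r']$.*

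*Proof.* Let the targets be the balls with rational radii and centers in a countable dense set, and let every pair $(D,G_j)$ be an instance. Some target lies between the closed balls of radii $r'$ and $r$ around $\theta$. ∎

**Remark 3.3 (Gaussian privacy).** Theorem 3.1 also holds for $\mu$-Gaussian DP (Dong, Roth and Su, 2022) at every fixed $\mu>0$. Use Lemma 2.4 with $K=\lfloor n^{1/8}\rfloor$ and $t=\lfloor n^{3/4}\rfloor$. Add independent $\mathcal N(0,K/\mu^2)$ noise to the $K$ margins. Sort the indices by decreasing noisy margin, and keep the longest compatible prefix. If every noise variable is below $t/2$ in absolute value, this prefix contains every $j$ with $m_j=t$. The other case has probability $e^{-\Omega(n^{11/8})}$.

**Pure DP and exponentially small $\delta$.** Here the price is a Laplace transform of robustness.

**Theorem 3.4 (Privacy equals robustness in the exponent).** *Fix a countable task, a profile $E$, and $\varepsilon,c\in(0,\infty)$.*

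*(a) An $\varepsilon$-DP algorithm attains $E$ if and only if there are margin systems, one for each $n$, for which $\mathbb E_{D^n}[e^{-\varepsilon m_j}]$ has exponent at least $E(D,G_j)$ at every instance.*

*(b) An $(\varepsilon,e^{-cn+o(n)})$-DP algorithm attains $E$ if and only if the same holds for $\mathbb E_{D^n}[e^{-\varepsilon m_j}\mathbf 1\{m_j\le\tau_n\}]$, for some sequence $\tau_n=cn/\varepsilon-o(n)$.*

*Proof.* For sufficiency, use Lemma 2.3 with $K=\lceil\sqrt n\rceil$, so that $\Lambda=e^{o(n)}$. Necessity in (a) is Lemma 2.2.

For necessity in (b), write $\delta_n'\le e^{-cn+s_n}$ with $0\le s_n=o(n)$, and let $\varepsilon\tau_n=cn-s_n-\sqrt n$. Take the margins of Lemma 2.2. If $m_j\le\tau_n$, then $\delta_n'\le e^{-\sqrt n}e^{-\varepsilon m_j}$. For large $n$, the lemma then gives $e^{-\varepsilon m_j}\le2^{j+1}\varphi_j$. Take expectations. ∎

**An explicit form.** For $c\in(0,\infty]$, define
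$$I_{\varepsilon,c}(Q\|D)=\inf\bigl\{\mathrm{KL}(R\|D)+\varepsilon\,\mathrm{TV}(Q,R)\ :\ \varepsilon\,\mathrm{TV}(Q,R)<c\bigr\},$$
where $R$ ranges over the distributions on $X$. For a divergence $\Delta$ and a profile $E$, let
$$O_j=\{Q:\Delta(Q\|D)<E(D,G_j)\text{ for some instance }(D,G_j)\}.$$
We say that $E$ *separates the task in $\Delta$* if $\{j:Q\in O_j\}$ is compatible for every distribution $Q$. In words, balls that share a distribution must share an answer.

The task is *dominated* if the $\sigma$-algebra of $X$ is countably generated and all its distributions have densities with respect to one probability measure $\nu$. This always holds when $X$ is countable.

**Theorem 3.5 (The attainable profiles).** *Fix a countable dominated task and $\varepsilon,c\in(0,\infty)$.*

*(a) An $\varepsilon$-DP algorithm attains $E$ if and only if $E$ separates the task in $I_{\varepsilon,\infty}$.*

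*(b) The profile $E$ is attainable under $(\varepsilon,e^{-c'n})$-DP for every $c'\in(0,c)$ if and only if it separates the task in $I_{\varepsilon,c}$.*

*(c) If $X$ is countable, $E$ is attainable without privacy if and only if it separates the task in $\mathrm{KL}$.*

*The three "only if" statements hold for every countable task, on any sample space.*

*Proof sketch.* A change of measure from $D$ to $R$ costs $\mathrm{KL}(R\|D)$ in the exponent. Group privacy then moves from $R$ to $Q$ at cost $\varepsilon\,\mathrm{TV}(Q,R)$. So an algorithm that attains $E$ is still correct on data from any $Q$ in the ball. Conversely, the distance from a histogram estimate to the complement of $O_j$ gives a margin system. Appendix B has the complete proof.

Taking $R=D$ gives $I_{\varepsilon,\infty}\le\varepsilon\,\mathrm{TV}$. Pinsker's inequality and the triangle inequality give $I_{\varepsilon,\infty}\ge\frac12\min\{\mathrm{TV}^2,\varepsilon\,\mathrm{TV}\}$. Part (a) therefore has a simple consequence.

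**Corollary 3.6.** *A countable dominated task has an exponential $\varepsilon$-DP algorithm if and only if some positive profile separates it in $\mathrm{TV}$. The "only if" part needs no domination.*

## 4 The trichotomy

Call a countable task *robust* if there are margin systems, one for each $n$, such that every instance $(D,G_j)$ has some $\rho>0$ with $\Pr_{D^n}[m_j\ge\rho n]\to1$. Thus one rule stays consistent when an adversary sees the sample and replaces a constant fraction of it. The fraction may depend on the instance, and no rate is required.

**Lemma 4.1 (Batching).** *Let $(m_j')$ be a margin system at size $k\le n$. Split off $b=\lfloor n/k\rfloor$ disjoint batches $S^1,\dots,S^b$ of size $k$ from $S$. There is a margin system at size $n$ such that, for all $j$ and all $a>0$, the following holds. If at most $2^{-j-1}b$ batches have $m_j'<a$, then $m_j(S)\ge2^{-j-1}ba$.*

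*Proof.* Let $m_j(S)$ be the minimum of $\sum_{i\in I}m_j'(S^i)$ over all $I\subseteq[b]$ with $|I|\ge2^{-j}b$. The lower bound and (M1) follow from the definition.

If $m_j(S)>0$, fewer than $2^{-j}b$ batches have $m_j'=0$. So for any finite set of such $j$, some batch has all these margins positive. Property (M2) of that batch gives (M2) for $S$. ∎

**Theorem 4.2 (Trichotomy).** *Consider a solvable countable task.*

*(a) Let $\varepsilon_n\in(0,1]$, and let $r(n)\to\infty$ with $r(n)=o(n\varepsilon_n)$. Some $\varepsilon_n$-DP algorithm has rate $e^{-r(n)}$.*

*(b) The following are equivalent.*

1. *Some $(\varepsilon,\delta_n)$-DP algorithm is exponential, where $\varepsilon<\infty$ is fixed and $\log(1/\delta_n)$ is not $o(n)$.*
2. *The task is robust.*
3. *There is a positive profile $E$ such that, for every $\varepsilon>0$, some $\varepsilon$-DP algorithm attains $\min\{1,\varepsilon\}E$.*

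*(c) The task follows exactly one row of Table 1. It has type I if no algorithm is exponential, type III if it is robust, and type II otherwise.*

*Proof.* (a) Let $A$ be consistent, and let $k=\lfloor(n\varepsilon_n/r(n))^{1/2}\rfloor$. Then $k\to\infty$, and $b=\lfloor n/k\rfloor$ satisfies $\varepsilon_nb/r(n)\to\infty$. By (1), the functions $m_j'=\mathbf 1\{\varphi_j<2^{-j}\}$ form a margin system at size $k$.

Fix an instance $(D,G_j)$. For large $n$, Markov's inequality gives $\Pr[m_j'=0]\le2^j\mathrm{err}_k\le2^{-j-2}$. By Hoeffding's inequality and Lemma 4.1, $m_j(S)\ge2^{-j-1}b$ except with probability $\exp(-2\cdot4^{-j-2}b)$. Lemma 2.3 with $K=\lceil r(n)\rceil$ and $\tau=\infty$ gives an $\varepsilon_n$-DP algorithm with error at most
$$\exp(-2\cdot4^{-j-2}b)+\exp\bigl(O(r(n))-2^{-j-1}\varepsilon_nb\bigr).$$
This is at most $e^{-r(n)}$ for large $n$.

(b) *1 implies 2.* There are $c>0$ and an infinite set $\mathcal K$ with $\delta_k\le e^{-ck}$ for $k\in\mathcal K$. For these $k$, take the margins $m_j'$ of Lemma 2.2. Every instance has some $\rho>0$ such that
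$$\mathbb E[e^{-\varepsilon m_j'}]\le2^j(\mathrm{err}_k+\delta_k')\le e^{-2\varepsilon\rho k}\qquad\text{for all large }k\in\mathcal K.$$
Hence $\Pr[m_j'<\rho k]\to0$ along $\mathcal K$.

For large $n$, apply Lemma 4.1 with the largest $k\in\mathcal K$ that is at most $n$. By Markov's inequality, with probability tending to $1$, at most $2^{-j-1}b$ batches have $m_j'<\rho k$. Since $bk\ge n/2$, we then have $m_j(S)\ge2^{-j-2}\rho n$.

*2 implies 3.* We may assume $\rho\le1$. For large $n$, the function $\min\{m_j,n\}$ has mean at least $3\rho n/4$. McDiarmid's inequality gives $\Pr[m_j\le\rho n/2]\le e^{-\rho^2n/8}$. Therefore
$$\mathbb E[e^{-\varepsilon m_j}]\le e^{-\rho^2n/8}+e^{-\varepsilon\rho n/2}.$$
Theorem 3.4(a) gives statement 3 with $E=\rho^2/8$.

*3 implies 1.* Take $\delta_n=0$.

(c) Part (a) gives every subexponential rate in every column. Theorem 3.1 identifies the non-private column with the column $\log(1/\delta)=o(n)$. Part (b) decides whether the remaining column is exponential. ∎

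The linear dependence on small $\varepsilon$ cannot be improved for a nontrivial task. Suppose that finitely many instances have targets with no common point. By (2), their errors under any $\varepsilon$-DP algorithm sum to at least $e^{-\varepsilon n}$. So one of them has exponent at most $\varepsilon$.

**Example 4.3 (All three types occur).** Let $X=Y=\mathbb R$, with rational open intervals as targets.

- *The mean* of an integrable distribution has type I. The sample mean is consistent. Let $D(x>t)=t^{-2}$ for $t\ge1$, and let $Q_t=(1-\frac1t)D+\frac1tD(\cdot\mid x>t)$. Then $\mathrm{KL}(Q_t\|D)\le(2\log t)/t\to0$, while the difference of the means tends to $2$. So no positive profile separates the task in $\mathrm{KL}$.
- *The right endpoint* of a bounded support has type II. The sample maximum is exponential. An arbitrarily small change in $\mathrm{TV}$ moves the endpoint by $1$, so Corollary 3.6 excludes type III.
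- *A unique median* has type III. For $G_j=(a,b)$, use $m_j=\bigl(\min\{\#\{i:x_i>a\},\#\{i:x_i<b\}\}-n/2\bigr)_+$.

## 5 Countable universes and language learning

In the *local* model, each user sends a message through a channel $W$ with $W(F\mid x)\le e^\varepsilon W(F\mid x')$ for all $F,x,x'$. The output depends only on the messages. A *one-bit $\varepsilon$-local protocol* fixes all channels in advance and uses binary messages. Such a protocol is $\varepsilon$-DP.

In sample complexity, the local model can be exponentially weaker than the central one (Kasiviswanathan et al., 2011). On a countable universe, this gap does not affect the type.

**Theorem 5.1 (Countable sample spaces).** *Let $X$ be countable, let the task be arbitrary, and fix $\varepsilon>0$.*

*(a) If $\log(1/\delta_n)=o(n)$, every attainable profile is attainable under $(\varepsilon,\delta_n)$-DP.*

*(b) Suppose that the task has an exponential algorithm, or that it is countable and solvable. For every $r(n)=o(n)$, some one-bit $\varepsilon$-local protocol has rate $e^{-r(n)}$.*

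*(c) Suppose that some $(\varepsilon_0,\delta_n)$-DP algorithm is exponential, where $\varepsilon_0<\infty$ and $\log(1/\delta_n)$ is not $o(n)$. Then some one-bit $\varepsilon$-local protocol is exponential.*

*Proof sketch.* For (a), lowered noisy counts reveal a true subsample with almost all of the $n$ records. For (b) and (c), randomized response estimates $D$, and the server runs the given algorithm on simulated data. Appendix C has the complete proof.

**The tasks of Li et al.** Their generators first name a language contained in the support. They then draw one of its first $2^n$ strings, which adds at most $n2^{-n}$ to the error. For finite collections, the naming task has type III with a public witness bound (their Theorem 4.4). Without one, it has type II on the collections of their Theorem 4.7. Their identifier names the first optimal language, which is a solvable countable task.

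Theorem 5.1 therefore moves their pure-DP rates to the local model, at every fixed $\varepsilon$ and under their assumptions. Both tasks have every rate $e^{-o(n)}$, and generation with a public bound is exponential.

**Exact identification.** Let $L_1,L_2,\dots$ be distinct nonempty subsets of a countable $X$. The instances are the pairs $(D,\{j\})$ with $\operatorname{supp}D=L_j$. *Angluin's condition* (Angluin, 1980) asks for finite sets $T_j\subseteq L_j$ such that no $i$ has $T_j\subseteq L_i\subsetneq L_j$.

**Corollary 5.2.** *Under Angluin's condition, exact identification has type II or III. It has type III if and only if every language has a finite subset that no other language contains.*

The second condition is the one that characterizes one-shot identification from positive data (Mukouchi, 1992). So the two privacy regimes correspond to two classical notions of learning.

*Proof.* Enlarge each $T_i$ inside $L_i$ so that it is nonempty and meets every nonempty set $L_i\setminus L_j$ with $j<i$. Let $E(D,\{i\})=\min_{u\in T_i}D(u)$. If $Q(u)=0$, then $\mathrm{KL}(Q\|D)\ge-\log(1-D(u))\ge D(u)$. So every $Q\in O_i$ has $T_i\subseteq\operatorname{supp}Q\subseteq L_i$.

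Suppose that $Q\in O_i\cap O_j$ with $j<i$. Then $T_i\subseteq L_j$, which forces $L_i\subsetneq L_j$. Also $T_j\subseteq L_i$, which contradicts Angluin's condition. By Theorem 3.5(c), an exponential algorithm exists.

Now suppose that each $L_j$ has a finite nonempty subset $F_j$ that no other language contains. Use the $\mathrm{TV}$ radii $\frac12\min_{u\in F_j}D(u)$. Suppose that the balls around $D$ and $D'$ meet, and that the ball around $D$, with support $L_j$, is the larger one. Then $\operatorname{supp}D'\supseteq F_j$, so the two languages coincide. Corollary 3.6 gives type III.

If some $L_j$ has no such subset, every $D$ with support $L_j$ is a $\mathrm{TV}$ limit of distributions whose supports are other languages. Then no positive profile separates the task in $\mathrm{TV}$. ∎

**Example 5.3 (The hard pair, exactly).** Let $D_b=(1-p)P+pP_b$ for $b\in\{0,1\}$, where $p\in(0,1)$ and $P,P_0,P_1$ have disjoint supports. The task is to find $b$. In the sense of Theorem 3.5, the best exponent attainable at both instances is
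$$\inf_Q\max_bI_{\varepsilon,c}(Q\|D_b)=\inf_{0\le s\le1,\ \varepsilon s<2c}\Bigl\{\mathrm{kl}(s\|p)+\frac{\varepsilon s}2\Bigr\}, \tag{3}$$
where $\mathrm{kl}$ is the binary relative entropy.

For "$\le$", take $R_b=(1-s)P+sP_b$ and $Q=(R_0+R_1)/2$. For "$\ge$", take any $Q$ and any feasible $R_b\ll D_b$. Let $s$ be the average of the two masses $R_b(\operatorname{supp}P_b)$. Then $s\le\mathrm{TV}(R_0,R_1)\le\sum_b\mathrm{TV}(Q,R_b)$, and in particular $\varepsilon s<2c$. By data processing and convexity, the average of the two costs is at least $\mathrm{kl}(s\|p)+\varepsilon s/2$.

Under pure DP, (3) equals $-\log(1-p(1-e^{-\varepsilon/2}))$. The pair in Example 5.5 of Li et al. has $p=1/4$. On it, a generator gives a test with extra error at most $4^{-n}$, and a test gives a generator with extra error at most $n2^{-n}$. Both terms are negligible, because (3) is at most $\log\frac43$. So the optimal pure-DP generation exponent is exactly
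$$-\log\Bigl(1-\tfrac14\bigl(1-e^{-\varepsilon/2}\bigr)\Bigr).$$
Li et al. placed it between $\min\{1/64,\varepsilon/32\}$ and the same expression with $\varepsilon$ in place of $\varepsilon/2$.

## 6 Lower bounds

Approximate DP preserves exponents if either the family of targets or the sample space is countable. Some such assumption is needed.

**Theorem 6.1.** *There is a task that one sample solves with error $0$, but on which no $(\varepsilon,\delta_n)$-DP algorithm with $\varepsilon<\infty$ and $\delta_n\le1/(2n)$ is consistent.*

*Proof.* Let $X=Y=\prod_{k\ge1}([2^k]\times\{0,1\})$. For a sequence $s$ of functions $s_k:[2^k]\to\{0,1\}$, let $G_s$ consist of the points $((i_k,s_k(i_k)))_k$. Let $D_s$ draw such a point with independent uniform indices $i_k$. The instances are the pairs $(D_s,G_s)$. Returning the first sample is always correct.

Draw $s$ uniformly, and run a private algorithm. Let $F_t$ be the event that its output shares infinitely many indices with the $t$-th sample point. If no $F_t$ occurs, the output must guess infinitely many unseen fair bits. It is then correct with probability $0$.

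Replace the $t$-th input by a fresh draw. The new output is independent of the indices of the original point. By the Borel–Cantelli lemma, it almost surely shares only finitely many of them. Privacy now gives $\Pr[F_t]\le\delta_n$.

So the average success probability is at most $n\delta_n\le\frac12$ for every $n$. By dominated convergence, the algorithm is not consistent. ∎

The equivalence of local and central privacy needs a countable sample space, even with two targets. A local protocol is *sequentially interactive* if each user speaks once, through a channel that may depend on public randomness and on earlier messages. We take the message spaces to be standard Borel.

**Theorem 6.2.** *There is a binary testing problem of type III, solvable with error $0$ from two samples, on which no sequentially interactive $\varepsilon$-local protocol is consistent for any fixed $\varepsilon<\infty$.*

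*Proof sketch.* A record has infinitely many blocks. Some blocks carry a weak bias in a hidden direction, and the task is to decide whether infinitely many do. Two records reveal the status of almost all blocks at once. A local protocol with $n$ users effectively sees only the first $O(\sqrt n)$ blocks, and a diagonal argument defeats it. Appendix D has the complete proof.

## 7 Discussion

Two non-private properties decide the price of privacy for a solvable countable task. The first is whether any algorithm is exponential. The second is whether any rule tolerates linearly many corruptions. On a countable universe, these are separation in relative entropy and separation in total variation.

The difference between the two geometries explains the observation of Li et al. about absent strings. A relative-entropy ball around $D$ contains no distribution that charges a new string, and a total-variation ball does. The threshold $\log(1/\delta)=o(n)$ that they found for generation is the threshold of every task of type II.

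**Limits.** The general transformations are not efficient. Lemma 2.4 examines many subsamples, and Lemma 2.3 must decide compatibility. The sample size at which an exponent becomes visible depends on the instance. For undominated models, the exact pure-DP price is given by Theorem 3.4, and we have no explicit divergence formula. In the local model, we determine which tasks on a countable universe are exponential, but not their optimal exponents.

# Appendix

## A Roadmap and auxiliary results

Appendices B, C and D prove Theorems 3.5, 5.1 and 6.2. All other proofs are complete in the main text. Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use the following facts.

**(F1) Counting and types.** For $\eta\le\frac12$, we have $\sum_{i\le\eta n}\binom ni\le e^{nh(\eta)}$, where $h$ is the binary entropy. A sample of size $n$ has at most $(n+1)^L$ possible empirical distributions on $L$ points. Under a discrete law $D$, an empirical distribution $R$ has probability at most $e^{-n\mathrm{KL}(R\|D)}$.

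**(F2) Change of measure.** If $D^n(F_n)$ has exponent greater than $\mathrm{KL}(R\|D)$, then $R^n(F_n)\to0$. Indeed, take $a$ strictly between the two numbers. Then
$$R^n(F_n)\le e^{na}D^n(F_n)+R^n\Bigl(\sum_i\log\tfrac{dR}{dD}(x_i)>na\Bigr),$$
and the last term tends to $0$ by the law of large numbers.

**(F3) Vanishing means.** Let $g_n:X\to[0,1]$ satisfy $\mathbb E_Dg_n\to0$. For every $\eta>0$, the probability that $\sum_ig_n(x_i)>\eta n$ has infinite exponent. Indeed, it is at most $e^{-\lambda\eta n}(1+(e^\lambda-1)\mathbb E_Dg_n)^n$ for every $\lambda>0$.

**(F4) Resampling** (the argument of Li et al., Lemma 2.4). If $\psi\ge0$ satisfies $\psi(S)\le e^\varepsilon\psi(S')$ for all neighbors, then
$$\mathbb E_{Q^n}\psi\le\exp\bigl(n(e^\varepsilon-1)\mathrm{TV}(Q,D)\bigr)\,\mathbb E_{D^n}\psi.$$
To see this, change the law of one coordinate at a time. With the other coordinates fixed, the expectation grows by at most $\mathrm{TV}(Q,D)(\sup\psi-\inf\psi)\le\mathrm{TV}(Q,D)(e^\varepsilon-1)\mathbb E_D\psi$.

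**(F5) Gaussian mechanism** (Dwork and Roth, 2014). Let $\varepsilon,\delta\in(0,1)$. Adding independent Gaussian noise of variance $2\Delta^2\log(1.25/\delta)/\varepsilon^2$ to each coordinate of a vector with $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.

## B Proofs for Section 3

*Proof of Theorem 3.5.* We first prove necessity in all three parts, and then sufficiency. In part (a), set $c=\infty$.

*Necessity.* Fix $Q$ and finitely many instances whose balls contain $Q$. We show that one algorithm, run on $Q^n$, misses each of their targets with probability tending to $0$. A union bound then shows that the targets have a common point. For part (c), this claim is (F2).

For parts (a) and (b), each of the instances $(D,G_j)$ has a distribution $R$ with
$$s:=\varepsilon\,\mathrm{TV}(Q,R)<c,\qquad\mathrm{KL}(R\|D)+s<E(D,G_j).$$
Choose a finite $c'<c$ above all these values of $s$, and take an $(\varepsilon,e^{-c'n})$-DP algorithm that attains $E$. Fix one of the instances, and choose $s<s_1<s_2<c'$ with $\mathrm{KL}(R\|D)+s_2<E(D,G_j)$.

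By Markov's inequality, $D^n(\varphi_j\ge e^{-s_2n})$ has exponent greater than $\mathrm{KL}(R\|D)$. By (F2), a sample $S\sim R^n$ has $\varphi_j(S)<e^{-s_2n}$ with probability tending to $1$. Couple $S$ with $S'\sim Q^n$ optimally in each coordinate. Then $\varepsilon d_H(S,S')\le s_1n$ with probability tending to $1$. On both events, (2) gives
$$\varphi_j(S')\le e^{s_1n}\bigl(e^{-s_2n}+\delta_n'\bigr)\to0.$$

*Sufficiency in (a) and (b): the margins.* Fix a sequence of sets that generates the $\sigma$-algebra. Its first $\lfloor\frac12\log_2n\rfloor$ members generate a partition with at most $\sqrt n$ cells $B_i$. Let $r_i$ be the fraction of the sample in $B_i$, and let $\hat Q(S)=\sum_ir_i\,\nu(\cdot\mid B_i)$. For a $\nu$-null cell, use $\nu$ in place of the conditional law. Define
$$m_j(S)=n\inf_{Q\notin O_j}\mathrm{TV}(\hat Q(S),Q).$$
This function is measurable, because it depends only on the cell counts. Changing one entry moves $\hat Q$ by at most $1/n$, which gives (M1). If $m_j(S)>0$, then $\hat Q(S)\in O_j$, so separation gives (M2).

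*The size of the margins.* Fix an instance $(D,G_j)$, a finite $E'\le E(D,G_j)$, and $\eta>0$. Let $R=\sum_ir_iD(\cdot\mid B_i)$, and let
$$a=\mathrm{KL}(R\|D)=\sum_ir_i\log\frac{r_i}{D(B_i)}.$$
For $x$ in a cell $B_i$ of positive $D$-mass, put $g_n(x)=\mathrm{TV}(\nu(\cdot\mid B_i),D(\cdot\mid B_i))$. Then $\mathrm{TV}(\hat Q,R)$ is at most the sample average of $g_n$. Moreover,
$$\mathbb E_Dg_n=\mathrm{TV}\Bigl(D,\sum_iD(B_i)\,\nu(\cdot\mid B_i)\Bigr)\to0$$
by martingale convergence in $L^1(\nu)$. By (F3), the event $\mathcal E=\{\mathrm{TV}(\hat Q,R)\le\eta\}$ fails with infinite exponent.

Every $Q$ with $\varepsilon\,\mathrm{TV}(Q,R)<\min\{E'-a,c\}$ lies in $O_j$. So on $\mathcal E$,
$$\varepsilon m_j(S)\ge n\bigl(\min\{E'-a,c\}-\varepsilon\eta\bigr). \tag{4}$$

*The conclusion.* In part (a), let $\tau=\infty$. In part (b), given $c'<c$, choose $c''\in(c',c)$, let $\tau=c''n/\varepsilon$, and take $\varepsilon\eta<c-c''$. In both parts, (4) and $m_j\le\tau$ imply $\varepsilon m_j\ge n(E'-a-\varepsilon\eta)$.

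By (F1), each vector $(r_i)$ has probability at most $e^{-na}$. Summing over these vectors gives
$$\mathbb E\bigl[e^{-\varepsilon m_j}\mathbf 1\{m_j\le\tau\}\bigr]\le\Pr[\mathcal E^c]+(n+1)^{\sqrt n}e^{-n(E'-\varepsilon\eta)}.$$
Let $\eta\to0$ and $E'\to E(D,G_j)$. Lemma 2.3 with $K=\lceil\sqrt n\rceil$ then attains $E$. In part (b), its parameter $\Lambda e^{-c''n}$ is at most $e^{-c'n}$ for large $n$. For the remaining $n$, output a constant.

*Sufficiency in (c).* Enumerate $X$, and delete all entries outside its first $L=\lfloor\sqrt n\rfloor$ points. Let $\hat Q$ be the empirical distribution of the rest, or any distribution if nothing remains. Output a point in all $G_j$ with $j\le n$ and $\hat Q\in O_j$.

Fix an instance, a number $0\le E'<E(D,G_j)$, and $\eta\in(0,\frac12)$. For $n\ge j$, an error requires $\mathrm{KL}(\hat Q\|D)>E'$. By (F3), the probability of more than $\eta n$ deletions has infinite exponent. By (F1) and a union bound over the deleted set, the remaining error is at most $e^{nh(\eta)}(n+1)^Le^{-(1-\eta)nE'}$. Let $\eta\to0$ and $E'\to E(D,G_j)$. ∎

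## C Proofs for Section 5

*Proof of Theorem 5.1.* Write $X=\{u_1,u_2,\dots\}$. If $X$ is finite, ignore the indices beyond $|X|$. Fix an instance $(D,G)$, and let $t_L$ be the $D$-mass beyond the first $L$ points. None of the algorithms below depends on the instance.

**(a)** Let $A$ attain the profile. We may assume $\varepsilon<1$ and $\delta_n\le\frac12$. Put
$$\sigma^2=\frac{4\log(1.25/\delta_n)}{\varepsilon^2},\qquad w=\frac n{\sigma^2}\to\infty,\qquad\gamma=w^{-1/3},\qquad L=\lfloor w^{1/6}\rfloor.$$
Let $N_i$ count $u_i$ in $S$, and let the $Z_i$ be independent $\mathcal N(0,\sigma^2)$ variables. Form a multiset $T$ with $\lfloor N_i+Z_i-\gamma n\rfloor_+$ copies of $u_i$ for each $i\le L$. Run $A$ on a uniformly random ordering of $T$, or output a constant if $T$ is empty. The count vector has $\ell_2$-sensitivity $\sqrt2$, so (F5) gives privacy.

Some $|Z_i|$ exceeds $\gamma n$ with probability at most $2L\exp(-nw^{1/3}/2)$, which has infinite exponent. Otherwise, $T$ is a submultiset of $S$ that omits at most $L(2\gamma n+1)=o(n)$ copies of $u_1,\dots,u_L$. Fix $\eta\in(0,\frac12)$. By (F3), outside an event of infinite exponent, $T$ equals $S_{-I}$ as a multiset for some $I$ with $|I|\le\eta n$.

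On this event, the conditional error on $T$ is at most the sum of the conditional errors on all randomly ordered $S_{-I}$ with $|I|\le\eta n$. The expectation of this sum is at most
$$e^{nh(\eta)}\max_{i\le\eta n}\mathrm{err}_{n-i}(A;D,G).$$
Let $\eta\to0$.

*The local estimates.* For (b) and (c), assign disjoint groups of $\lfloor2^{-i}n\rfloor$ users to the indices $i\le\log_2n$. A user in group $i$ reports the bit $\mathbf 1\{x=u_i\}$, flipped with probability $1/(1+e^\varepsilon)$. Let $\vartheta=\tanh(\varepsilon/2)$. By Hoeffding's inequality, the debiased group average $\hat p_i$ satisfies
$$\Pr\bigl[|\hat p_i-D(u_i)|>\gamma\bigr]\le2\exp\bigl(-2\vartheta^2\gamma^2\lfloor2^{-i}n\rfloor\bigr)\qquad\text{for every }\gamma>0. \tag{5}$$

**(b)** We may assume $r(n)\ge1$. Let $L=\lfloor\log_{16}(n/r(n))\rfloor$, which tends to infinity, and let $\gamma=2^{-L}$. Let $\mathcal E$ be the event that the first $L$ estimates are accurate to within $\gamma$. By (5), for large $n$,
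$$\Pr[\mathcal E^c]\le2L\exp\bigl(-\vartheta^22^Lr(n)\bigr)\le\tfrac12e^{-r(n)}.$$
Put $q_i=(\hat p_i-\gamma)_+$ for $i\le L$, and let $\hat\eta=1-\sum_{i\le L}q_i$. If $\hat\eta\notin[0,1)$, output a constant. Otherwise define the distribution $Q(u_i)=q_i/(1-\hat\eta)$ on the first $L$ points. On $\mathcal E$, we have $q_i\le D(u_i)$, and so for large $n$
$$Q\le\frac D{1-\hat\eta},\qquad\mathrm{TV}(Q,D)\le\hat\eta\le\eta_n:=t_L+2L\gamma\to0.$$

If $A$ is exponential, run it on a sample from $Q^n$. On $\mathcal E$, its error is at most $(1-\eta_n)^{-n}\mathrm{err}_n(A;D,G)$. This has a positive exponent, so it is eventually below $\frac12e^{-r(n)}$.

Suppose instead that the task is countable and $A$ is consistent. Let $k=\min\{n,\lfloor\hat\eta^{-1/2}\rfloor\}$. Output a point in all $G_j$ with $j\le n$ and $\mathrm{err}_k(A;Q,G_j)<2^{-j}$. Such a point exists by a union bound. On $\mathcal E$, the size $k$ is at least $\min\{n,\lfloor\eta_n^{-1/2}\rfloor\}\to\infty$. For the index $j$ with $G=G_j$,
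$$\mathrm{err}_k(A;Q,G_j)\le\mathrm{err}_k(A;D,G_j)+k\hat\eta\le\mathrm{err}_k(A;D,G_j)+\sqrt{\eta_n}.$$
So for large $n$, the output is correct everywhere on $\mathcal E$.

**(c)** For $i=1,\dots,\lfloor\log_2n\rfloor$ in turn, give $u_i$ the mass $(\hat p_i)_+$ or all the mass that remains, whichever is smaller. Put any final remainder on $u_1$. Call the resulting distribution $Q$.

Fix $\rho>0$, choose $L$ with $t_L\le\rho/2$, and let $\gamma=\rho/(2L^2)$. If the first $L$ estimates are accurate to within $\gamma$, then $Q(u_i)\ge D(u_i)-L\gamma$ for all $i\le L$. Hence $\mathrm{TV}(Q,D)\le L^2\gamma+t_L\le\rho$. By (5), the probability of $\mathrm{TV}(Q,D)>\rho$ has a positive exponent.

There are $c>0$ and an infinite set $\mathcal K$ with $\delta_k\le e^{-ck}$ for $k\in\mathcal K$. Take the smallest $k\in\mathcal K$ with $k\ge n$, and run the given private algorithm on a sample from $Q^k$. Let $\delta_k'=\delta_k/(e^{\varepsilon_0}-1)$. Choose $a>0$ with $\mathrm{err}_k+\delta_k'\le e^{-2ak}$ for all large $k\in\mathcal K$, and put $\rho=a/(e^{\varepsilon_0}-1)$.

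By (2), fact (F4) applies to the conditional error plus $\delta_k'$. If $\mathrm{TV}(Q,D)\le\rho$, the error is therefore at most $e^{ak}e^{-2ak}\le e^{-an}$. ∎

## D Proofs for Section 6

*Proof of Theorem 6.2.*

*The task.* Let $X=\prod_{l\ge1}\{\pm1\}^{l^5}$. For $B\subseteq\mathbb N$ and $v\in X$, let $D_{B,v}$ have independent coordinates. The coordinate $(l,i)$ has mean $v_{l,i}/l$ if $l\in B$, and mean $0$ otherwise. The task is to decide whether $B$ is finite.

*Two samples suffice.* The inner product of the $l$-th blocks of two independent records has mean $l^3$ if $l\in B$, and mean $0$ otherwise. By Hoeffding's inequality, it deviates from its mean by $l^3/2$ or more with probability at most $2e^{-l/8}$. By the Borel–Cantelli lemma, almost surely $B$ is infinite exactly when infinitely many of these inner products exceed $l^3/2$. The indicators of the two verdicts form a margin system at size $2$. Lemma 4.1 shows that the task is robust.

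*Local protocols do not see late blocks.* This step uses the information-contraction method of Duchi, Jordan and Wainwright (2013). Fix a protocol, and let $P_B^n$ be the law of its transcript with $n$ users and uniformly random $v$. We claim that if $B\subseteq[k]$ and $B'\cap[k]=B$, then
$$\mathrm{TV}(P_B^n,P_{B'}^n)\le\frac{\sqrt{ne^{3\varepsilon}/2}}k. \tag{6}$$

Fix the first $k$ blocks of $v$, and let $w$ denote the other blocks. Write $D=D_{B,v}$, which does not depend on $w$, and $D_w=D_{B',v}$. Let $f$ be bounded and measurable. Integrate out its first $k$ blocks, and expand the result in the Walsh basis of the other coordinates.

When $w$ is uniform, these other coordinates are also uniform. Conditional expectation given $w$ maps each nonconstant Walsh character to the same character of $w$, times a factor in $[0,1/k]$. Parseval's identity gives
$$\mathbb E_w\bigl(\mathbb E_{D_w}f-\mathbb E_Df\bigr)^2\le\|f\|_\infty^2/k^2. \tag{7}$$

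Consider one $\varepsilon$-local channel $W$, and let $\mu$ and $\mu_w$ be its output laws under $D$ and $D_w$. The densities $f_z(x)=\frac{dW(\cdot\mid x)}{d\mu}(z)$ can be chosen jointly measurable, with values in $[e^{-\varepsilon},e^\varepsilon]$. Bounding relative entropy by the $\chi^2$-divergence and using (7), we get
$$\mathbb E_w\mathrm{KL}(\mu\|\mu_w)\le\int\mathbb E_w\frac{(\mathbb E_Df_z-\mathbb E_{D_w}f_z)^2}{\mathbb E_{D_w}f_z}\,d\mu(z)\le\frac{e^{3\varepsilon}}{k^2}.$$

Now apply the chain rule to the transcript. The earlier messages are averaged under $D$, so their law does not depend on $w$. The average relative entropy of the whole transcript is thus at most $ne^{3\varepsilon}/k^2$. Pinsker's inequality and convexity give (6).

*The diagonal argument.* Suppose that the protocol is consistent. By dominated convergence, its error under $P_B^n$ tends to $0$ for each fixed $B$.

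Start with $B_1=\varnothing$ and $n_0=0$. Given a finite set $B_s$, choose $n_s>n_{s-1}$ such that the protocol answers "finite" with probability at least $3/4$ under $P_{B_s}^{n_s}$. Choose $k_s$ so that $B_s\subseteq[k_s]$ and the right side of (6), at $n=n_s$ and $k=k_s$, is at most $1/4$. Let $B_{s+1}=B_s\cup\{k_s+1\}$.

The union $B=\bigcup_sB_s$ is infinite, and $B\cap[k_s]=B_s$ for every $s$. By (6), the protocol answers "finite" with probability at least $1/2$ under $P_B^{n_s}$ for every $s$. This contradicts consistency. ∎
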